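# A short analysis of stochastic approximation for DR-submodular maximization with convex functional constraints

Claude

*Autonomous unpublished manuscript*

**Abstract**

Ju, Wang and Xu proposed a stochastic augmented Lagrangian method for DR-submodular maximization under convex expectation constraints. They state the ratio $(1-\min_{x\in X}\|x\|_\infty)/4$ in general and $1-1/e$ for monotone objectives, with error and constraint violation $O(I^{-1/3})$ after $I$ samples. We give a short, self-contained analysis based on one norm inequality for the primal-dual pair. Squaring this inequality gives both approximation theorems, with the same or smaller constants. Applying it to the distance from a ball bounds the multipliers, without a multi-step drift argument. The stated violation bound needs a correction. It holds for the original method when the constraints are averaged over the random output index, and a two-dimensional linear program shows that it fails without this average. If the search directions are averaged instead, the same proof gives all the stated rates for a single output point, with no additional assumptions or samples.

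**Keywords:** DR-submodular maximization, Expectation constraints, Stochastic approximation, Multiplier bounds

## 1 Introduction

Allocation problems often combine a reward that has diminishing returns with costs that can only be sampled. They lead to the model

$$\max_{x\in X}\ f_0(x)\quad\text{s.t.}\quad f(x):=(f_1(x),\dots,f_m(x))^T\le \mathbf 0. \tag{1.1}$$

Here $X\subseteq[0,1]^n$ is closed and convex, $f_0$ is nonnegative and DR-submodular, and $f(x)=\mathbb E_\xi[F(x,\xi)]$ has convex components. A sample $\xi$ gives access to $F(\cdot,\xi)$, its subgradients, and an unbiased estimate of $\nabla f_0$. The aim is a nearly feasible point whose value is close to a fixed fraction of $f_0(x^*)$, where $x^*$ solves (1.1).

Ju, Wang and Xu [10] introduced an algorithm for this problem, and this paper simplifies its analysis. All references to [10] concern the version dated July 11, 2024.

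### 1.1 Related work

**DR-submodular maximization.** Bian et al. [2] obtain the ratio $1-1/e$ for monotone objectives by a Frank-Wolfe method. The ratio $(1-\min_{x\in X}\|x\|_\infty)/4$ is due to Du et al. [7] and, in polynomial time, to Du [6]. Chen, Hassani and Karbasi [5] let a separate online linear optimizer choose each Frank-Wolfe direction, and Mualem and Feldman [11] do so for non-monotone objectives. Our recursions for the objective value are the ones familiar from these works.

**Constrained stochastic optimization.** The inner step of [10] is the linearized proximal method of multipliers of Zhang et al. [19]. The main work in its analysis is to bound the multipliers. For deterministic dual subgradient methods, Nedić and Ozdaglar [12] derive such a bound from Slater's condition. Neely [13] and Neely and Yu [14, Theorem 5] have short stochastic arguments that use a Lagrange multiplier of one fixed convex problem. These do not directly cover [10], where the linear objective changes from step to step.

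**Online constrained stochastic optimization.** Yu, Neely and Wei [16] allow changing objectives. They bound the multipliers by a multi-step drift lemma for processes with bounded increments, which is also the tool in [19]. The corresponding argument in [10] is an induction by contradiction over windows of about $I^{1/3}$ steps. Sadeghi, Raut and Fazel [15] treat monotone DR-submodular rewards with long-term constraints. Recent methods [1, 17] build exponential potentials into the algorithm itself. The difference between averaging constraint values and averaging their positive parts is emphasized by Yuan and Lamperski [18].

### 1.2 Our contributions

We write the usual strong convexity estimate ([19, Lemma 1], [10, Lemma 3.1]) without expanding its squares. It then reads

$$\|z_{t+1}\|\le\|z_t+w_t\|,$$

where $z_t$ is the scaled primal-dual pair and $w_t$ consists of oracle values. In this form it also controls the distance from $z_t$ to any ball centered at the origin. The one-step computation from Blackwell's approachability theorem [3] therefore bounds the multipliers. This is the main simplification: it needs no windows, no drift lemma and no bounded increments. We use no lemma from [10], and we obtain the following.

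1. **Approximation.** Theorems 4.1 and 5.1 prove the main theorem of [10] (its Theorem 4.3) and the monotone counterpart (its Theorem 5.1). They hold for the original algorithm and all parameter values, with the same or smaller constants.

2. **Violation for the original algorithm.** The bounds on $\mathbb E\|[f(x_R)]_+\|$ in Theorems 4.4 and 5.2 of [10] are false as stated, as Section 6 shows. Here $x_R$ is the output and $R$ is a random index. The proofs in [10] estimate only $\mathbb E f_i(x_R)$. We bound a larger quantity, in which only the average over $R$ is taken before the positive part. Our bound has different constants but the same order in all parameters, and it drops the restriction $2\alpha>\beta mM_3^2$.

3. **The full guarantee.** Averaging the directions is a one-line change to the algorithm. With it, the same proof gives the conclusions of Corollaries 4.5 and 5.3 of [10] exactly as written, including $\mathbb E\|[f(x_R)]_+\|=O(I^{-1/3})$.

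### 1.3 Notations, assumptions and organization

The norm $\|\cdot\|$ is Euclidean. Vector inequalities, the positive part $[\cdot]_+$, the maximum $\vee$ and the minimum $\wedge$ act coordinatewise. Let $d$ be the diameter of $X$ and let $\mu:=\min_{x\in X}\|x\|_\infty$. DR-submodularity means that each increment $f_0(x+ae_i)-f_0(x)$, $a\ge0$, is nonincreasing in $x$.

The oracle returns $F(x,\xi)$, a vector $\nu_0(x,\xi)$, and a matrix $\nu(x,\xi)$ whose $i$th row $\nu_i(x,\xi)$ is a subgradient of $F_i(\cdot,\xi)$ at $x$. The assumptions are those of [10].

**Assumption 1.1.** *The function $f_0:[0,1]^n\to\mathbb R_+$ is DR-submodular and has an $L_0$-Lipschitz gradient. Each $F_i(\cdot,\xi)$ is almost surely convex.*

**Assumption 1.2.** *On $X$ we have $\mathbb E\nu_0(x,\xi)=\nabla f_0(x)$, $\mathbb E\|\nu_0(x,\xi)\|^2\le M_2^2$, and $\|\nu_i(x,\xi)\|\le M_3$ for $1\le i\le m$.*

**Assumption 1.3.** *On $X$ we have $\mathbb E\|F(x,\xi)\|^2\le M_1^2$.*

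**Assumption 1.4.** *Some $\hat x\in X$ satisfies $f(\hat x)\le-M_4\mathbf 1$, where $M_4>0$.*

**Assumption 1.5.** *The set $\mathcal X:=\{x\in X:\|x\|_\infty=\mu,\ f(x)\le\mathbf 0\}$ contains a point.*

**Remark 1.1.** We need two standard inequalities [4, 8, 9]. For $x,y\in[0,1]^n$,

$$\langle\nabla f_0(x),y-x\rangle\ge(1-\|x\|_\infty)f_0(y)-2f_0(x), \tag{1.2}$$

$$\langle\nabla f_0(x),y\rangle\ge f_0(y)-f_0(x)\quad\text{if $f_0$ is monotone}. \tag{1.3}$$

To prove them, note that $\nabla f_0$ is order-reversing, so $f_0$ is concave on every segment with comparable endpoints. Hence $\langle\nabla f_0(x),z-x\rangle\ge f_0(z)-f_0(x)$ for $z=x\vee y$ and for $z=x\wedge y$. The first choice gives (1.3), since $x\vee y-x\le y$ and $\nabla f_0\ge\mathbf 0$.

Adding the two choices and using $f_0\ge0$ gives $\langle\nabla f_0(x),y-x\rangle\ge f_0(x\vee y)-2f_0(x)$. With $s=\|x\|_\infty$ we have $\mathbf 0\le x\vee y-y\le s(\mathbf 1-y)$, so $x\vee y=(1-s)y+sy'$ for some $y\le y'\le\mathbf 1$. Concavity gives $f_0(x\vee y)\ge(1-s)f_0(y)$, and (1.2) follows.

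Section 2 describes the algorithm and Section 3 analyzes one of its stages. Sections 4 and 5 treat non-monotone and monotone objectives. Section 6 contains the counterexample, and Section 7 concludes.

## 2 Algorithm framework

The algorithm has $K$ stages of $T$ steps and uses $I=TK$ independent samples. Stage $k$ receives points $x_0^k,\dots,x_{T-1}^k\in X$ and produces directions $v_t^k$ and multipliers $\lambda_t^k$. Within a stage we omit the superscript of $v$, $\lambda$ and $\xi$. Put

$$g_t:=\nu_0(x_t^k,\xi_t),\qquad \ell_t(x):=F(v_t,\xi_t)+\nu(v_t,\xi_t)(x-v_t),$$

$$Q_t(x):=\frac\alpha2\Big\|x-v_t-\frac{g_t}\alpha\Big\|^2+\frac1{2\beta}\big\|[\lambda_t+\beta\ell_t(x)]_+\big\|^2.$$

One step is

$$v_{t+1}=\operatorname*{argmin}_{x\in X}Q_t(x),\qquad\lambda_{t+1}=[\lambda_t+\beta\ell_t(v_{t+1})]_+. \tag{2.1}$$

The starting points $x_t^1$ and the maps $\mathcal M_k$ below are specified in Sections 4 and 5.

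**Algorithm 1.**

*Input:* positive integers $T,K$, parameters $\alpha,\beta>0$, and $v_0^k\in X$, $\lambda_0^k\in\mathbb R^m_+$ for each $k$.

For $k=1,\dots,K$:

1. For $t=0,\dots,T-1$, draw a fresh sample $\xi_t^k$ and apply (2.1).
2. For $t=0,\dots,T-1$, set $x_t^{k+1}=\mathcal M_k(x_t^k,u_t^k)$, where
$$u_t^k=v_t^k\quad\text{(Option I)}\qquad\text{or}\qquad u_t^k=\frac1T\sum_{s=0}^{T-1}v_s^k\quad\text{(Option II)}.$$

*Output:* $x_R:=x_R^{K+1}$, with $R$ uniform on $\{0,\dots,T-1\}$ and independent of the samples.

Option I is the algorithm of [10]. We have changed its model function by an additive constant, shifted the time index of $\lambda$ and $\xi$ by one, and listed the same recursions with the loop over $k$ outside. None of this changes an iterate.

Under Option II we take all $x_t^1$ equal. Then $x_t^k$ does not depend on $t$, and the output does not depend on $R$.

Let $\mathbb E_R$ denote the average over $R$ alone, and $\mathbb E$ the total expectation. Both options satisfy

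$$\mathbb E_R\langle\nabla f_0(x_R^k),u_R^k\rangle=\mathbb E_R\langle\nabla f_0(x_R^k),v_R^k\rangle,\qquad\mathbb E_Rf(u_R^k)\le\mathbb E_Rf(v_R^k). \tag{2.2}$$

This is trivial for Option I and follows from linearity and convexity for Option II. We can therefore treat the two options together. We measure infeasibility by

$$V:=\mathbb E\big\|[\mathbb E_Rf(x_R)]_+\big\|.$$

Jensen's inequality gives $\|[\mathbb Ef(x_R)]_+\|\le V$. Under Option II, $V=\mathbb E\|[f(x_R)]_+\|$.

## 3 Auxiliary lemmas

The three lemmas of this section concern a fixed stage $k$ and are proved in Appendix A. Set

$$\varepsilon:=\frac12\Big(\frac{\alpha d^2}T+\frac{\max_k\|\lambda_0^k\|^2}{\beta T}+\frac{M_2^2}\alpha+\beta M_1^2\Big),\qquad\rho:=\frac{M_2d}{M_4},\qquad G:=\sqrt m\,M_3.$$

For a fixed comparison point $y\in X$, define

$$z_t:=\Big(\sqrt\alpha\,(v_t-y),\ \frac{\lambda_t}{\sqrt\beta}\Big),\qquad w_t:=\Big(\frac{g_t}{\sqrt\alpha},\ \sqrt\beta\,F(y,\xi_t)\Big),$$

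$$D_t:=\langle\nabla f_0(x_t^k),y-v_t\rangle-\langle\lambda_t,f(y)\rangle.$$

The approximation theorems need only the first lemma.

**Lemma 3.1.** *Under Assumptions 1.1–1.3, for every $y\in X$ we have $\|z_{t+1}\|\le\|z_t+w_t\|$ and $\mathbb ED_R\le\varepsilon$. In particular,*

$$\mathbb E\langle\nabla f_0(x_R^k),x^*-u_R^k\rangle\le\varepsilon. \tag{3.1}$$

Taking the Slater point as $y$ controls the average multiplier and the last one.

**Lemma 3.2.** *Under Assumptions 1.1–1.4, $\mathbb E\|\lambda_R\|\le\rho+\varepsilon/M_4$ and $\mathbb E\|\lambda_T\|\le\rho+2\sqrt{2\beta T\varepsilon}$.*

Summing the multiplier updates then controls the constraints.

**Lemma 3.3.** *Under Assumptions 1.1–1.4, $\mathbb E\|[\mathbb E_Rf(u_R^k)]_+\|\le\delta$, where*

$$\delta:=\frac{\rho+2\sqrt{2\beta T\varepsilon}}{\beta T}+\frac{M_1}{\sqrt T}+\frac G\alpha\Big(M_2+G\Big(\rho+\frac\varepsilon{M_4}+\beta M_1\Big)\Big).$$

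For $\alpha\ge1$, the arithmetic-geometric mean inequality gives

$$\varepsilon+\delta=O\Big(\frac1\alpha+\beta+\frac\alpha T+\frac1{\beta T}\Big). \tag{3.2}$$

The implied constant depends only on $d,m,M_1,\dots,M_4$ and a bound on the initial multipliers. All four terms also occur in the violation bounds stated in [10].

**Remark 3.1.** Like the proof of Lemma 3.1 in [10], we use that $\nu_i(x,\xi)$ is a subgradient of $F_i(\cdot,\xi)$. If one knows only that $\mathbb E\nu_i(x,\xi)\in\partial f_i(x)$, replace $F(y,\xi_t)$ in $w_t$ by $\ell_t(y)$, whose conditional mean is at most $f(y)$. The equality in (A.1) becomes "$\le$", and all results hold with $M_1+Gd$ in place of $M_1$.

## 4 Non-monotone case

Choose starting points $x_t^1\in X$ with $\|x_t^1\|_\infty=\mu$, taking them in $\mathcal X$ when Assumption 1.5 holds. With $j:=K+k-1$, the update of [10] is

$$\mathcal M_k(x,u)=x+\eta_k(u-x),\qquad\eta_k=\frac j{(j+1)^2}. \tag{4.1}$$

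All iterates stay in $X$ by convexity.

**Theorem 4.1.** *Under Assumptions 1.1–1.3, either option with update (4.1) satisfies*

$$\frac{1-\mu}4f_0(x^*)-\mathbb Ef_0(x_R)\le\frac{L_0d^2}{8K}+\frac38\,\varepsilon.$$

Theorem 4.3 of [10] is this bound for Option I, with $\frac12$ in place of $\frac38$.

*Proof.* Since $\eta_k\le1/(j+1)$ and $u_t^k\le\mathbf 1$, we have $\mathbf 1-x_t^{k+1}\ge\frac j{j+1}(\mathbf 1-x_t^k)$. The product telescopes, so $1-\|x_t^k\|_\infty\ge(1-\mu)K/j$.

Let $h_k:=\mathbb Ef_0(x_R^k)\ge0$. Smoothness, followed by (3.1) and (1.2), gives

$$\begin{aligned}h_{k+1}&\ge h_k+\eta_k\,\mathbb E\langle\nabla f_0(x_R^k),u_R^k-x_R^k\rangle-\tfrac12\eta_k^2L_0d^2\\&\ge h_k+\eta_k\Big(\frac Kj(1-\mu)f_0(x^*)-2h_k-\varepsilon\Big)-\tfrac12\eta_k^2L_0d^2.\end{aligned}$$

Multiply by $(j+1)^2$ and use $(j+1)^2-2j\ge j^2$ to get

$$(j+1)^2h_{k+1}-j^2h_k\ge K(1-\mu)f_0(x^*)-j\varepsilon-\tfrac12L_0d^2.$$

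Summing over $j=K,\dots,2K-1$ yields

$$4K^2h_{K+1}\ge K^2(1-\mu)f_0(x^*)-\tfrac32K^2\varepsilon-\tfrac12KL_0d^2.\qquad\square$$

The violation bound passes from the directions to the output by convexity.

**Theorem 4.2.** *Under Assumptions 1.1–1.5, either option with update (4.1) satisfies $V\le\delta$.*

*Proof.* By (4.1), $x_t^{K+1}=\omega_0x_t^1+\sum_{k=1}^K\omega_ku_t^k$ is a convex combination whose weights depend only on $K$. Since $f(x_t^1)\le\mathbf 0$,

$$[\mathbb E_Rf(x_R)]_+\le\sum_{k=1}^K\omega_k[\mathbb E_Rf(u_R^k)]_+.$$

Take norms and expectations, and apply Lemma 3.3. $\square$

Now choose the parameters as in [10]:

$$T=\Theta(I^{2/3}),\qquad K=\Theta(I^{1/3}),\qquad\alpha=I^{1/3},\qquad\beta=I^{-1/3}, \tag{4.2}$$

with initial multipliers bounded independently of $I$. Then (3.2) gives the rates.

**Corollary 4.3.** *Under Assumptions 1.1–1.5 and (4.2), either option with update (4.1) satisfies*

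$$\frac{1-\mu}4f_0(x^*)-\mathbb Ef_0(x_R)\le O(I^{-1/3}),\qquad V=O(I^{-1/3}).$$

*For Option II, the second bound is $\mathbb E\|[f(x_R)]_+\|=O(I^{-1/3})$.*

## 5 Monotone case

In this section the following assumption replaces Assumption 1.5.

**Assumption 5.1.** *The function $f_0$ is nondecreasing, and $\mathbf 0\in X$.*

The starting points and the update are

$$x_t^1=\mathbf 0,\qquad\mathcal M_k(x,u)=x+u/K. \tag{5.1}$$

Each iterate is a convex combination of $\mathbf 0$ and earlier directions, so it lies in $X$. The next two theorems are proved in Appendix B. The first has exactly the bound of Theorem 5.1 in [10].

**Theorem 5.1.** *Under Assumptions 1.1–1.3 and 5.1, either option with update (5.1) satisfies*

$$\Big(1-\frac1e\Big)f_0(x^*)-\mathbb Ef_0(x_R)\le\frac{L_0d^2}{2K}+\varepsilon.$$

**Theorem 5.2.** *If Assumption 1.4 also holds, then $V\le\delta$.*

The rates again follow from (3.2).

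**Corollary 5.3.** *Under Assumptions 1.1–1.4 and 5.1 and the choice (4.2), either option with update (5.1) satisfies*

$$(1-1/e)f_0(x^*)-\mathbb Ef_0(x_R)\le O(I^{-1/3}),\qquad V=O(I^{-1/3}).$$

*For Option II, the second bound is $\mathbb E\|[f(x_R)]_+\|=O(I^{-1/3})$.*

## 6 An illustrative example

The proofs of Theorems 4.4 and 5.2 in [10] end by passing from a bound on $\mathbb Ef_i(x_R)$ to a bound on $\mathbb E\|[f(x_R)]_+\|$. Positive and negative constraint values can cancel in the first quantity but not in the second. The familiar rotation of primal-dual iterates on a bilinear problem produces such cancellation, so the average over $R$ in $V$ cannot be removed for Option I.

Consider the noiseless problem

$$X=[0,1]^2,\qquad f_0(x)=x(1),\qquad f(x)=x(1)-\tfrac12x(2).$$

All our assumptions hold, with $\hat x=(0,1)$ and $\mathcal X=\{\mathbf 0\}$. For $K\ge2$, take $T=K^2$, $\alpha=K$ and $\beta=1/K$, as in (4.2). Start every stage from $v_0=(1,1)$ and $\lambda_0=1$. These choices also meet the requirements $\alpha>1$, $\beta\le1$ and $2\alpha>\beta mM_3^2$ of [10], where the stated violation bounds are then $O(1/K)$.

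**Proposition 6.1.** *On this instance, Option I with either (4.1) or (5.1) satisfies*

$$\liminf_{K\to\infty}\mathbb E[f(x_R)]_+>\frac1{100}.$$

*Proof.* Define real numbers $p_t,q_t$ by $p_t+\mathrm iq_t=\frac12(1-\mathrm i/K)^{-t}$. Then $|p_t|,|q_t|\le\frac12$ and

$$p_{t+1}=p_t-q_{t+1}/K,\qquad q_{t+1}=q_t+p_{t+1}/K.$$

We claim that every stage produces $v_t=(\frac12+p_t,1)$ and $\lambda_t=1+q_t$. This is true at $t=0$. These values satisfy $v_t\in X$, $\lambda_t>0$ and $f(v_t)=p_t$, so they obey the multiplier update. They also satisfy

$$\nabla Q_t(v_{t+1})=K(v_{t+1}-v_t)-(1,0)+\lambda_{t+1}(1,-\tfrac12)=(0,-\tfrac12\lambda_{t+1}).$$

Since $v_{t+1}(2)=1$, the point $v_{t+1}$ minimizes $Q_t$ over $X$. The claim follows by induction.

Consequently $x_t^{K+1}=cv_t$ and $f(x_t^{K+1})=cp_t$ for a constant $c$. Under (5.1), $c=1$. Under (4.1), $\eta_k\ge1/(4K)$, so $c=1-\prod_k(1-\eta_k)\ge1-e^{-1/4}>1/5$.

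For $t<K^2$, the number $p_t+\mathrm iq_t$ has modulus at least $1/(2\sqrt e)$ and argument $t\arctan(1/K)$. As $K\to\infty$, the angular step tends to zero and the number of full turns tends to infinity. Hence the fraction of indices whose argument has cosine at least $1/2$ tends to $1/3$. The lower limit is therefore at least

$$\frac15\cdot\frac13\cdot\frac1{4\sqrt e}>\frac1{100}.\qquad\square$$

## 7 Conclusion

The inequality $\|z_{t+1}\|\le\|z_t+w_t\|$ yields both approximation theorems of [10] when the comparison point is optimal. When the comparison point is strictly feasible, it bounds the multipliers using only second moments. The original algorithm is nearly feasible on average over its output index, although the selected point need not be. With averaged directions, a single output point attains both the approximation guarantee and the $O(I^{-1/3})$ expected violation.

## A Proofs of the lemmas in Section 3

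Let $\mathbb E_t$ denote expectation given all samples drawn before $\xi_t=\xi_t^k$. Under either option, these samples determine $x_t^k$, $v_t$ and $\lambda_t$. Assumptions 1.2 and 1.3 therefore give

$$\mathbb E_t\langle z_t,w_t\rangle=-D_t,\qquad\|z_0\|^2+\sum_{t<T}\mathbb E\|w_t\|^2\le2T\varepsilon. \tag{A.1}$$

### A.1 Proof of Lemma 3.1

We have

$$\|z_{t+1}\|^2\le2Q_t(v_{t+1})+\alpha\|v_{t+1}-y\|^2\le2Q_t(y)\le\|z_t+w_t\|^2.$$

The first inequality uses the definition of $\lambda_{t+1}$. The second holds because $v_{t+1}$ minimizes the $\alpha$-strongly convex function $Q_t$ over $X$. The third uses $\ell_t(y)\le F(y,\xi_t)$. In particular, every $z_t$ is square integrable.

Expand the last square, take expectations and sum over $t$. By (A.1),

$$0\le\mathbb E\|z_T\|^2\le2T\varepsilon-2T\,\mathbb ED_R.$$

For (3.1), take $y=x^*$, note that $\langle\lambda_t,f(x^*)\rangle\le0$, and apply (2.2). $\square$

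### A.2 Proof of Lemma 3.2

Take $y=\hat x$. Since $\lambda_t\ge\mathbf 0$ and $\|\nabla f_0\|\le M_2$ on $X$,

$$D_t\ge M_4\|\lambda_t\|-M_2d=M_4(\|\lambda_t\|-\rho).$$

The first claim now follows from $\mathbb ED_R\le\varepsilon$.

Let $B$ be the closed ball about the origin with radius $r=\sqrt\alpha\,d+\rho/\sqrt\beta$. Write the point of $B$ nearest to $z_t$ as $(1-c_t)z_t$, where $c_t\in[0,1]$ and $c_t=0$ if $z_t\in B$. If $z_t\notin B$, then $\|\lambda_t\|>\rho$. Thus $c_tD_t\ge0$ always.

The distance to $B$ is a nondecreasing function of the norm, so Lemma 3.1 gives

$$\operatorname{dist}(z_{t+1},B)\le\operatorname{dist}(z_t+w_t,B)\le\|c_tz_t+w_t\|.$$

Squaring, and using $\|c_tz_t\|=\operatorname{dist}(z_t,B)$, we get

$$\mathbb E_t\operatorname{dist}(z_{t+1},B)^2\le\operatorname{dist}(z_t,B)^2-2c_tD_t+\mathbb E_t\|w_t\|^2.$$

Drop the middle term, take expectations and sum. By (A.1), $\mathbb E\operatorname{dist}(z_T,B)^2\le2T\varepsilon$. Since $\alpha d^2\le2T\varepsilon$,

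$$\mathbb E\|\lambda_T\|\le\sqrt\beta\,\big(r+\sqrt{2T\varepsilon}\big)\le\rho+2\sqrt{2\beta T\varepsilon}.\qquad\square$$

### A.3 Proof of Lemma 3.3

We telescope the multiplier update, as in [16, 19]. Summing $\ell_t(v_{t+1})\le(\lambda_{t+1}-\lambda_t)/\beta$ and using (2.2) gives

$$\mathbb E_Rf(u_R^k)\le\frac{\lambda_T}{\beta T}+\frac1T\sum_{t<T}\big(f(v_t)-F(v_t,\xi_t)\big)+\frac1T\sum_{t<T}\nu(v_t,\xi_t)(v_t-v_{t+1}).$$

Since $a\le b$ implies $\|[a]_+\|\le\|b\|$, it suffices to bound the expected norms of these three terms by the three terms of $\delta$.

Lemma 3.2 handles the first term. The second is an average of martingale differences with second moments at most $M_1^2$, so its expected norm is at most $M_1/\sqrt T$.

For the third, the matrix $\nu(v_t,\xi_t)$ has operator norm at most $G$. Strong convexity and the optimality of $v_{t+1}$ give

$$\alpha\|v_t-v_{t+1}\|^2\le\langle\nabla Q_t(v_t)-\nabla Q_t(v_{t+1}),v_t-v_{t+1}\rangle\le\langle\nabla Q_t(v_t),v_t-v_{t+1}\rangle.$$

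Hence

$$\alpha\|v_t-v_{t+1}\|\le\|\nabla Q_t(v_t)\|\le\|g_t\|+G\big(\|\lambda_t\|+\beta\|F(v_t,\xi_t)\|\big).$$

The third term therefore has expected norm at most $\frac G\alpha\big(M_2+G(\mathbb E\|\lambda_R\|+\beta M_1)\big)$, and Lemma 3.2 completes the proof. $\square$

## B Proofs of the theorems in Section 5

### B.1 Proof of Theorem 5.1

Let $\Delta_k:=f_0(x^*)-\mathbb Ef_0(x_R^k)$. Since $\mathbf 0\in X$, we have $\|u_R^k\|\le d$. Smoothness, (3.1) and (1.3) give

$$\Delta_k-\Delta_{k+1}\ge\frac1K\mathbb E\langle\nabla f_0(x_R^k),u_R^k\rangle-\frac{L_0d^2}{2K^2}\ge\frac{\Delta_k-\varepsilon}K-\frac{L_0d^2}{2K^2}.$$

Iterate this $K$ times, using $\Delta_1\le f_0(x^*)$ and $(1-1/K)^K\le1/e$. The result is

$$\Delta_{K+1}\le\frac{f_0(x^*)}e+\varepsilon+\frac{L_0d^2}{2K}.\qquad\square$$

### B.2 Proof of Theorem 5.2

Here $x_t^{K+1}=\frac1K\sum_{k=1}^Ku_t^k$, so the proof of Theorem 4.2 applies with $\omega_0=0$ and $\omega_k=1/K$. $\square$
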